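# Cooling Schedules for Annealing with Heavy-Tailed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simulated annealing on a finite, irreducible, weakly reversible landscape when each step takes a random time and the temperature $T$ decreases to zero as a function of elapsed time. Suppose first that the delay at each state $x$ has a fixed law, with either a power tail of index $\alpha(x)<1$ or a finite positive mean, in which case we put $\alpha(x)=1$. For every state $z$ we find a necessary and sufficient condition on the schedule for convergence in probability to $z$. For $T(t)=c/\log(2+t)$, the condition is that $z$ be the unique minimizer of $V+c\alpha$, where $V$ is the cost, and that $c\alpha(x)$ be at least the climb from $x$ to $z$ for every $x$. Cooling can thus be too slow as well as too fast, and for some delays no decreasing schedule gives convergence to the minimum. We also determine the schedules that succeed for all the time-dependent delays of bounded mean admitted in Hajek's semi-Markov model. There his integral condition must be supplemented by an upper bound on $T(t)$ of order $1/\log\log t$.

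## 1. Introduction

Let $V$ be a cost function on a finite set $\mathcal S$ with at least two states. Let $R$ be a transition matrix on $\mathcal S$, and let $N(x)=\{y:R(x,y)>0\}$. A *cooling schedule* is a positive function $(T_t:t\ge0)$ such that

$$T_t \text{ is nonincreasing},\qquad \lim_{t\to\infty}T_t=0. \tag{1.1}$$

Here $t$ is the reading of a clock, and the steps of the algorithm take time. A step from state $x$ begins with a delay, drawn afresh from a law $F_x$ on $[0,\infty)$. When the delay ends, say at time $t$, a candidate $y$ is drawn from $R(x,\cdot)$ and is accepted with probability $\exp(-[V(y)-V(x)]^+/T_t)$. The next step starts from $y$ if it is accepted, and from $x$ otherwise. Let $X_t$ be the state occupied at time $t$, the initial state being arbitrary. We ask, for a given state $z$, which schedules yield

$$\lim_{t\to\infty}P[X_t=z]=1. \tag{1.2}$$

Each $F_x$ is assumed to be of one of two kinds. Either it has a finite positive mean, and then we set $\alpha(x)=1$, or

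$$F_x((u,\infty))\sim k_x u^{-\alpha(x)}\quad(u\to\infty),\qquad k_x>0,\quad 0<\alpha(x)<1.$$

A *path* is a sequence $x_0,\dots,x_p$, $p\ge0$, with $x_{i+1}\in N(x_i)$. Its *height* is $\max_iV(x_i)$. Let $h(x,y)$ be the least height of a path from $x$ to $y$. As in Hajek [6], we assume throughout that the landscape is *irreducible*, meaning that $h$ is finite, and *weakly reversible* (WR), meaning that $h(x,y)=h(y,x)$. The *climb* from $x$ to $y$ is

$$d(x,y)=h(x,y)-V(x).$$

Write $\mathcal S^*$ for the set of global minima, and put $d^*=\max_x\min_{y\in\mathcal S^*}d(x,y)$. This is the greatest depth of a local minimum that is not global, or zero if there is none. If $V$ is not constant, let $\delta$ be the difference between its two smallest values.

A rough count suggests the answer. In time $t$ the algorithm can afford about $t^{\alpha(x)}$ steps from $x$, and each of them leads to $y$ with probability about $\exp(-d(x,y)/T_t)$. Thus

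$$\rho_t(x,y)=t^{\alpha(x)}\exp(-d(x,y)/T_t)$$

should act as the rate of passage from $x$ to $y$ per unit of $\log t$. It turns out that these rates need only be compared one pair of states at a time.

**Theorem 1.** *Assume irreducibility, WR and (1.1), and let the delays be as above. Then (1.2) holds if and only if, for every $x\ne z$,*

$$\int_1^\infty\rho_t(x,z)\,\frac{dt}{t}=+\infty \tag{1.3}$$

*and*

$$\rho_t(z,x)=o(\rho_t(x,z))+O(t^{-\eta})\quad\text{for some }\eta>0. \tag{1.4}$$

*For the states $x$ with $V(x)\ge V(z)$, and so for all $x\neq z$ if $z$ is a global minimum, (1.4) may be replaced by*

$$\lim_{t\to\infty}t^{\alpha(z)-\alpha(x)}\exp\big(-(V(x)-V(z))/T_t\big)=0. \tag{1.5}$$

**Remarks.** (1) Let $T_t=c/\log(2+t)$. Then (1.3) says that $c\alpha(x)\ge d(x,z)$. In that case $\rho_t(x,z)$ is bounded below, so the last term of (1.4) can be dropped. Hence (1.2) holds if and only if

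$$c\alpha(x)\ge d(x,z)\quad\text{and}\quad V(z)+c\alpha(z)<V(x)+c\alpha(x)\qquad\text{for all }x\ne z. \tag{1.6}$$

The function being minimized is $V+c\alpha$, so slower cooling gives more weight to the delays.

(2) If all means are finite and $z$ is the only global minimum, then (1.5) is automatic and (1.3) is Hajek's condition $\int\exp(-d^*/T_t)\,dt=+\infty$. His theorem was extended to general rare transitions by Tsitsiklis [11], Connors and Kumar [2] and Trouvé [10]. Quantitative forms are due to Holley and Stroock [7] and Catoni [1], among others. In these works the state is a Markov chain, and there is no upper limit on how slowly one may cool.

(3) The bias caused by stopping a simulation at a fixed time was studied by Glynn and Heidelberger [4]. Murray, Singh and Lee [8] studied it for Markov chain Monte Carlo with state-dependent computing times. There the means are finite, and the equilibrium law is reweighted by them. Such a reweighting does not change which states dominate as $T\to0$, whereas infinite means can. Power tails have been observed in the running times of combinatorial search procedures [5].

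(4) Random delays already appear in [6, §2], where their laws may vary with time and their means are bounded. Theorem 2 below gives the exact condition for that class. It shows that cooling can be too slow there as well, so that [6, Theorem 2] needs an additional hypothesis.

(5) Theorem 1 concerns a single limit state. When there are several global minima and some means are infinite, we do not obtain a necessary and sufficient condition for convergence to the set $\mathcal S^*$.

**Examples.** (1) Let $x_1,x_2,x_3$ lie on a line, with costs $0,2,1$ and indices $1,\frac58,\frac34$, and let $T_t=c/\log(2+t)$. By (1.6), $X_t$ converges in probability

- to the global minimum $x_1$ exactly when $\frac43\le c<4$;
- to the other local minimum $x_3$ exactly when $4<c<8$;
- to the global maximum $x_2$ exactly when $c>8$.

On any landscape satisfying our assumptions, a state whose index is strictly smaller than all the others is the limit for all large $c$.

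(2) Let $z$ be the only global minimum, with $\alpha(z)=1$, and let all other states have index $\beta<1$. Then (1.2) is equivalent to

$$\int_1^\infty t^{\beta-1}e^{-d^*/T_t}\,dt=+\infty\quad\text{and}\quad t^{1-\beta}e^{-\delta/T_t}\to0 .$$

Logarithmic cooling succeeds exactly when $d^*/\beta\le c<\delta/(1-\beta)$. Some schedule succeeds if and only if

$$\beta\ge\frac{d^*}{d^*+\delta}.$$

Indeed, the second condition bounds the integrand by $t^{\beta-1-(1-\beta)d^*/\delta}$ for large $t$, which gives necessity. In the case of equality no logarithmic schedule works, but one with $e^{-d^*/T_t}=t^{-\beta}/\log t$ for large $t$ does.

In §2 we describe time-dependent delays and state Theorem 2. In §3 we prove Theorem 3, a comparison of numbers of visits that holds whatever the delays are. It is converted into bounds on time in §4. Theorems 1 and 2 are proved together in §5.

## 2. Delays that depend on time

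Put $\lambda_t=\exp(-1/T_t)$. Let $(U_k,Y_k)_{k\ge0}$ be a Markov chain on $[0,\infty)\times\mathcal S$ of the following form. Given $(U_k,Y_k)=(s,x)$, the delay $\xi_k=U_{k+1}-U_k\ge 0$ has law $\Phi(\cdot,s,x)$. Given also $U_{k+1}=t$, the state $Y_{k+1}$ has law $Q(x,\cdot,t)$. Set $X_t=Y_k$ for $U_k\le t<U_{k+1}$. Unless another starting point is specified, $U_0=0$. The assumptions of [6] are as follows, with $D,a_0,c_1,c_2$ positive constants.

**A.1** For all $s$ and $x$, the mean of $\Phi(\cdot,s,x)$ is at most $D$, and
$$E[\min\{k:U_k\ge s+a_0\}\mid (U_0,Y_0)=(s,x)]\le1/a_0 .$$

**A.2** For $y\ne x$ we have $Q(x,y,t)=0$ if $y\notin N(x)$, and otherwise
$$c_1\lambda_t^{[V(y)-V(x)]^+}\le Q(x,y,t)\le c_2\lambda_t^{[V(y)-V(x)]^+}.$$

Call the delays *dominated* if $\Phi((u,\infty),s,x)\le G(u)$ for all $u,s,x$, where $G$ is nonincreasing and integrable.

**Theorem 2.** *Assume irreducibility, WR, (1.1) and A.2, and suppose that $V$ is not constant.*

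(a) *$P[X_t\in\mathcal S^*]\to1$ for every $\Phi$ satisfying A.1 (with any $D$ and $a_0$) if and only if*

$$\int_0^\infty\lambda_t^{d^*}dt=+\infty \tag{2.1}$$

*and*

$$\lim_{t\to\infty}\lambda_t^{\delta}\log t=0. \tag{2.2}$$

(b) *If $\Phi$ satisfies A.1 and the delays are dominated, then $P[X_t\in\mathcal S^*]\to1$ if and only if (2.1) holds.*

Condition (2.2) holds for every logarithmic schedule. For $T_t=c/\log\log t$ it holds only when $c<\delta$. Theorem 2(c) of [6] asserts that (2.1) suffices under A.1 and A.2, so it fails for very slow schedules. The step that breaks down is at the end of the proof of [6, Lemma 5.1]. It requires a uniform bound, in probability, on the wait from a given time until the next jump, and bounded means do not provide one. Part (b) recovers the assertion for dominated delays, which include unit and exponential delays. In particular, Theorem 1 of [6] is unaffected.

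We treat two settings at once, each with a *target set* $Z$.

*Setting I.* The delays are as in §1, $Q$ is any kernel satisfying A.2, and $Z=\{z\}$.

*Setting II.* A.1 and A.2 hold, $\alpha\equiv1$, and $Z=\mathcal S^*\ne\mathcal S$.

An index $k$ with $Y_k=x$ is a *visit* to $x$, which *begins* at $U_k$ and *ends* at $U_{k+1}$. Let $\mathcal F_k$ be generated by $(U_i,Y_i)_{i\le k}$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $U_{k+1}$. Write $\Lambda_k=\lambda_{U_{k+1}}$. From now on $C$ and $c$ are positive constants that may change from line to line.

In both settings, for every starting point and all $r\ge0$ and $u\ge1$,

$$E[\xi_k\wedge u\mid\mathcal F_k]\le Cu^{1-\alpha(x)}\quad\text{on }\{Y_k=x\}, \tag{2.3}$$

$$E[\text{number of visits to }x\text{ that begin or end in }[r,r+u]]\le Cu^{\alpha(x)}. \tag{2.4}$$

In Setting II these follow from the two parts of A.1. In Setting I, integration of the tail gives (2.3) and also the reverse bound

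$$E[\xi_k\wedge u\mid\mathcal F_k]\ge cu^{1-\alpha(x)}\quad\text{on }\{Y_k=x\}. \tag{2.5}$$

The sum of $\xi_k\wedge u$ over the visits that begin in $[r,r+u]$ is at most $2u$, and at most one other visit ends in that interval. So (2.5) implies (2.4). By (2.4), $U_k\to\infty$ almost surely.

## 3. How visits spread through a cup

**3.1. Theorem statement and proof.** A *weight* is a sequence $w=(w_k)_{k\ge0}$ of nonnegative random variables, with $w_k$ measurable for $\mathcal G_k$, such that almost surely $w_k=0$ for all large $k$. Define

$$\Delta(w)=\sum_{k\ge1}(w_{k-1}-w_k)^+,\qquad \Delta_x(w)=\sum_{k\ge1}(w_{k-1}-w_k)^+I_{\{Y_k\ne x\}},$$

$$M_\ell(x)=E\sum_{k\ge0}w_k\Lambda_k^{\ell-V(x)}I_{\{Y_k=x\}}.$$

Note that $\sup_kw_k\le\Delta(w)$. Let $\kappa$ be the smallest difference between distinct values of $V$, with $\kappa=1$ if $V$ is constant.

**Theorem 3.** *Assume WR, (1.1) and A.2. There is a constant $C$, depending only on the landscape, $c_1$ and $c_2$, with the following property for every $\Phi$ and every starting point. Let $\ell$ be a value of $V$, and let $w$ be a weight such that $\Lambda_k\le\bar\lambda$ whenever $w_k>0$, where $\bar\lambda\le1$ is a constant. If $h(x,y)\le\ell$, then*

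$$M_\ell(x)\le C\big(M_\ell(y)+E\Delta_x(w)+\bar\lambda^\kappa E\Delta(w)\big), \tag{3.1}$$

*and in particular*

$$M_\ell(x)\le C\big(M_\ell(y)+E\Delta(w)\big). \tag{3.2}$$

*If $h(x,y)<\ell$, then*

$$M_\ell(x)\le C\big(M_\ell(y)+\bar\lambda^\kappa E\Delta(w)\big). \tag{3.3}$$

The proof combines Hajek's induction on nested cups [6, §3] with the balance of entrances and exits used by Connors and Kumar [2].

**Proof.** For $A\subset\mathcal S$, summation by parts gives the pathwise inequality

$$\sum_kw_kI_{\{Y_k\notin A,\,Y_{k+1}\in A\}}\le\sum_kw_kI_{\{Y_k\in A,\,Y_{k+1}\notin A\}}+\sum_{k\ge1}(w_{k-1}-w_k)^+I_{\{Y_k\in A\}}. \tag{3.4}$$

We use induction on $\ell$, and prove (3.3) first. It is vacuous for the smallest value of $V$. Otherwise let $\ell'$ be the preceding value, and put $g_k=(\Lambda_k\wedge\bar\lambda)^{\ell-\ell'}$. Since $g$ is nonincreasing,

$$\Delta(wg)\le g_0\Delta(w)+g_0\sup_kw_k\le2\bar\lambda^\kappa\Delta(w).$$

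Thus (3.2) for $\ell'$ and the weight $wg$ gives (3.3) for $\ell$ and $w$.

To prove (3.1), call an edge $(x',y')$ a *top edge* if $V(x')\vee V(y')=\ell$. Among paths from $x$ to $y$ of height at most $\ell$, choose one with the fewest top edges and with no repeated state. Inequality (3.3) applies along each of its edges that is not a top edge.

Consider a top edge $(x',y')$ of the path. Let $A=\{y'\}$ if $V(y')=\ell$, and let $A=\{y'':h(y',y'')<\ell\}$ otherwise. Then $x'\notin A$. Also $x\notin A$, since otherwise WR would give a path from $x$ to $y'$ with no top edge.

By A.2, the jump from $x'$ to $y'$ has conditional probability at least $c_1\Lambda_k^{\ell-V(x')}$. A jump out of $A$ from $y''\in A$ has conditional probability at most $c_2|\mathcal S|\Lambda_k^{\ell-V(y'')}$. Taking expectations in (3.4), we get

$$c_1M_\ell(x')\le c_2|\mathcal S|\sum_{y''\in A}M_\ell(y'')+E\Delta_x(w).$$

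For $y''\in A\setminus\{y'\}$, WR gives $h(y'',y')<\ell$, so (3.3) bounds $M_\ell(y'')$ in terms of $M_\ell(y')$. Hence

$$M_\ell(x')\le C\big(M_\ell(y')+E\Delta_x(w)+\bar\lambda^\kappa E\Delta(w)\big).$$

Combining the inequalities along the path proves (3.1). ∎

**3.2. Excursions from the target.** Let $v$ be the value of $V$ on $Z$. Put

$$h(x)=\min_{y\in Z}h(x,y),\qquad d(x)=h(x)-V(x),\qquad \tau=\min\{k\ge0:Y_k\in Z\}.$$

If $x'\in N(x)$, then WR gives $h(x')\le V(x')\vee h(x)$. A jump from $\{h<\ell\}$ into $\{h\ge\ell\}$ therefore lands at a state of cost at least $\ell$, and

$$P[h(Y_{k+1})\ge\ell\mid\mathcal G_k]\le C\Lambda_k^{d(x)}\Lambda_k^{\ell-h(x)}\quad\text{on }\{Y_k=x\},\ \text{if } h(x)<\ell. \tag{3.5}$$

Every visit $k$ to $Z$ is followed by an *excursion*, possibly empty, which consists of the visits after $k$ and before the next visit to $Z$. It *starts* at time $U_{k+1}$. Probabilities for this excursion are understood to be conditional on $\mathcal G_k$.

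**Lemma 3.1.** *Let $\ell\ge v$ be a value of $V$.*

(a) *For every starting point and every $x\notin Z$, $\ E\sum_{k<\tau}\lambda_{U_k}^{d(x)}I_{\{Y_k=x\}}\le C$.*

(b) *From a starting point $(s,y)$ with $h(y)<\ell$, the probability of reaching $\{h\ge\ell\}$ before $Z$ is at most $C\lambda_s^\kappa$.*

(c) *An excursion starting at time $s$ meets $\{h\ge\ell\}$ with probability at most $C\lambda_s^{\ell-v}$.*

**Proof.** Apply (3.2) with $\ell=h(x)$, a state $y\in Z$ with $h(x,y)=h(x)$, and $w_k=I_{\{k<\tau\wedge n\}}$. Then $M_\ell(y)=0$. Letting $n\to\infty$ gives (a) with $\Lambda_k$ in place of $\lambda_{U_k}$. If $k<k'$ are successive visits to $x$, then $\lambda_{U_{k'}}\le\Lambda_k$. So replacing $\Lambda_k$ by $\lambda_{U_k}$ adds at most one to the sum, and (a) follows.

For (b), sum (3.5) over $k<\tau$ and use (a).

Part (c) is trivial for $\ell=v$, and we continue by induction on $\ell$. The first jump of the excursion enters $\{h\ge\ell\}$ with probability at most $C\lambda_s^{\ell-v}$. A state $x\notin Z$ with $h(x)<\ell$ is visited with probability at most $C\lambda_s^{h(x)-v}$, by induction. Once it is visited, (a) and (3.5) bound by $C\lambda_s^{\ell-h(x)}$ the probability that the excursion ever jumps from $x$ into $\{h\ge\ell\}$. Multiply these bounds and sum over $x$. ∎

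## 4. Upper bounds on the time spent away from the target

Let $\alpha_0$ be the value of $\alpha$ on $Z$. For $x\notin Z$ and $t\ge1$ define

$$a_x(t)=t^{\alpha_0}\lambda_t^{h(x)-v},\qquad b_x(t)=t^{\alpha(x)}\lambda_t^{d(x)}.$$

We consider the following conditions, each imposed for all $x\notin Z$:

$$\int_1^\infty b_x(t)\,\frac{dt}t=+\infty, \tag{4.1}$$

$$a_x(t)\le\epsilon(t)b_x(t)+Ct^{-\eta}\qquad(t\ge1), \tag{4.2}$$

where $\eta>0$ and $\epsilon(t)$ is positive and decreases to zero. In Setting I these are (1.3) and (1.4). In Setting II, (4.1) is (2.1), while (4.2) always holds because $a_x/b_x\le\lambda_t^\delta$.

For $K>1$ and $s\le t\le Ks$ we have $b_x(t)\le Kb_x(s)$. Hence (4.1) is equivalent to $\sum_jb_x(K^j)=+\infty$.

**Lemma 4.1.** *For every $\gamma>0$ there are an integer $L\ge 2$ and a constant $C_\gamma$ such that, for all large $m$, all $n\ge m+L$ and all nonempty $B\subset\mathcal S\setminus Z$,*

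$$P[\text{all visits beginning in }(2^m,2^n]\text{ are to }B]\le\gamma+C_\gamma\Big/\sum_{j=m+L}^n\min_{x\in B}b_x(2^j).$$

**Proof.** Call the event $\Omega$, and let $k_0=\min\{k:U_k>2^m\}$. By (2.3) and (2.4),

$$P[U_{k_0}>2^{m+L-1}]\le C\sum_x2^{m\alpha(x)}\big((2^{L-1}-1)2^m\big)^{-\alpha(x)}.$$

Choose $L$ so that this is at most $\gamma/2$.

Number the visits to each state $1,2,\dots$, counting from index $k_0$ on. For $\zeta>0$, let $\Sigma_j$ be the sum of $\xi_k\wedge2^j$ over all states $x$ and all visits to $x$ with number at most $\zeta2^{j\alpha(x)}$. By (2.3), $E\Sigma_j\le C\zeta2^j$. Choose $\zeta$ so that $P[\Sigma_j\ge2^{j-1}]\le\gamma/2$.

Fix $j$ with $m+L\le j\le n$. With probability at least $P[\Omega]-\gamma$, the event $\Omega$ occurs, $U_{k_0}\le2^{j-1}$, and $\Sigma_j<2^{j-1}$. In that case the visits beginning in $(2^m,2^j]$ cover $[2^{j-1},2^j]$, so they cannot all be counted in $\Sigma_j$. Some $x\in B$ therefore has more than $\zeta2^{j\alpha(x)}$ such visits.

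For large $m$, those among them with numbers in $(\zeta2^{(j-1)\alpha(x)},\zeta2^{j\alpha(x)}]$ contribute at least $c\zeta b_x(2^j)$ to the sum in Lemma 3.1(a), taken from index $k_0$. These ranges of numbers are disjoint for different $j$. Summing over $j$ and $x$ gives

$$c\zeta\,(P[\Omega]-\gamma)\sum_{j=m+L}^n\min_{x\in B}b_x(2^j)\le C.\qquad∎$$

**Lemma 4.2.** *Under (4.1), $Z$ is almost surely visited at arbitrarily late times.*

**Proof.** By Lemma 4.1 with $B=\mathcal S\setminus Z$, it is enough to show that $\sum_j\min_xb_x(2^j)=+\infty$. Put $r_x=d(x)/\alpha(x)$, so that $b_x(t)=(t\lambda_t^{r_x})^{\alpha(x)}$, and let $r=\max_xr_x$. The claim is clear if $r=0$.

Otherwise choose, among the states with $r_x=r$, a state $x_0$ of largest index. If $r_x=r$, then $b_x\ge1\wedge b_{x_0}$. If $r_x<r$, then

$$t\lambda_t^{r_x}=t^{1-r_x/r}(t\lambda_t^r)^{r_x/r}.$$

For a sufficiently small $\eta'>0$, this is at least one whenever $b_{x_0}(t)\ge t^{-\eta'}$. Thus $\min_xb_x(t)\ge(1\wedge b_{x_0}(t))-t^{-\eta'}$, and the series diverges. ∎

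Let $\nu_x(t)$ be the expected number of visits to $x$ that end by time $t$. By (2.3),

$$\int_0^tP[X_s=x]\,ds\le C(\nu_x(t)+1)\,t^{1-\alpha(x)}\qquad(t\ge1). \tag{4.3}$$

**Lemma 4.3.** *Assume (4.2), and let $x\notin Z$. Then $\int_0^tP[X_s=x]\,ds=o(t)$ along any sequence $t\to\infty$ on which $a_x(t)$ is bounded away from zero.*

**Proof.** Take $w_k=(\lambda_t/\Lambda_k)^{d(x)}I_{\{U_{k+1}\le t\}}$. This weight is at most one and is nondecreasing until it drops to zero, so $\Delta(w)\le1$. Inequality (3.2) with $\ell=h(x)$ gives

$$\nu_x(t)\le C\,E\sum_k\Lambda_k^{V(x)-v}I_{\{Y_k\in Z,\ U_{k+1}\le t\}}+C\lambda_t^{-d(x)}.$$

The visits ending before time 1 contribute a bounded amount. For $1\le s\le t$, (4.2) gives

$$\lambda_s^{V(x)-v}=s^{-\alpha_0}a_x(s)\lambda_s^{-d(x)}\le s^{-\alpha_0}\big(\epsilon(s)s^{\alpha(x)}+Cs^{-\eta}\lambda_t^{-d(x)}\big).$$

The expected number of visits to $Z$ that end in $[2^j,2^{j+1}]$ is at most $C2^{j\alpha_0}$. Summing over $j$, we obtain

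$$\nu_x(t)\le o(t^{\alpha(x)})+C\lambda_t^{-d(x)}=t^{\alpha(x)}\big(o(1)+C/b_x(t)\big).$$

By (4.2), $b_x(t)\to\infty$ along the given sequence. Now use (4.3). ∎

The next lemma passes from time averages to a fixed time. It is the only place in the proof of sufficiency where (2.2) or domination is used.

**Lemma 4.4.** *Assume (4.1) and (4.2). In Setting II, assume also that (2.2) holds or that the delays are dominated. If $\int_0^tP[X_s\notin Z]\,ds=o(t)$ along a sequence $t\to\infty$, then $P[X_t\notin Z]\to0$ along that sequence.*

**Proof.** *The case $\alpha_0<1$.* We are in Setting I. We may take the successive delays at $z$ from one sequence of independent variables with law $F_z$. Let $S_0=0,S_1,\dots$ be its partial sums. If $X_t\ne z$, the time spent at $z$ during $[0,t]$ equals one of the $S_i$. Hence, for $0<\gamma<1$,

$$P[X_t\ne z]\le\frac1{\gamma t}\int_0^tP[X_s\ne z]\,ds+P\big[\text{some }S_i\in[(1-\gamma)t,t]\big].$$

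The Dynkin–Lamperti theorem [3, §XIV.3] states that, for a regularly varying tail of index $\alpha_0\in(0,1)$, the ratio $(t-\max\{S_i:S_i\le t\})/t$ converges in law to the beta distribution with parameters $(1-\alpha_0,\alpha_0)$. Let $t\to\infty$ along the sequence, and then let $\gamma\to0$.

*The case $\alpha_0=1$.* Here $V(x)>v$ for all $x\notin Z$. Indeed, $V(x)\le v$ would give $a_x\ge b_x$, which is incompatible with (4.1) and (4.2). So $Z=\mathcal S^*$.

If $X_t\notin Z$, then either $X$ is outside $Z$ throughout $[t/2,t]$, or an excursion that started in $(t/2,t]$ is in progress at $t$. The first event has probability $o(1)$ along the sequence, by Markov's inequality. We bound the second.

Partition $(t/2,t]$ into the intervals

$$J=\{s\in(t/2,t]:\mu/2<\lambda_s\le\mu\},\qquad\mu=2^{-i}\lambda_{t/2},\quad i\ge0 .$$

Consider an excursion starting at $s\in J$, and let $W_x$ be the total delay of its visits to $x$ that begin in $J$. If the excursion is in progress at $t$, then it is nonempty and $\sum_xW_x\ge\sup J-s$. For some $x\notin Z$ it then has such a visit, and $W_x\ge u$, where $u=(\sup J-s)/|\mathcal S|$.

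By Lemma 3.1(c), the excursion visits $x$ with probability at most $C\mu^{h(x)-v}$. By Lemma 3.1(a), the expected number of its visits to $x$ that begin in $J$ is therefore at most $C\mu^{V(x)-v}$. Using (2.3), we find that the event just described has probability at most

$$p_x(u)=C\min\{\mu^{h(x)-v},\ \mu^{V(x)-v}(1+u)^{-\alpha(x)}\}. \tag{4.4}$$

By (2.4), the expected number of excursions starting in a unit interval is bounded. The pair $(J,x)$ thus contributes at most

$$C\sum_{0\le j\le t}p_x(j/|\mathcal S|). \tag{4.5}$$

If $\alpha(x)<1$, then (4.5) is at most $C\min\{t\mu^{h(x)-v},\,t^{1-\alpha(x)}\mu^{V(x)-v}\}$. The sum over $i$ is at most

$$C\min\{a_x(t/2),\ a_x(t/2)/b_x(t/2)\},$$

which tends to zero by (4.2).

If $\alpha(x)=1$, the sum of (4.5) over $i$ is at most $C\lambda_{t/2}^\delta\log t$. This tends to zero under (2.2).

It remains to treat $\alpha(x)=1$ when the tails of the delays at $x$ are bounded by a nonincreasing integrable $G$. This includes the finite means of Setting I. If $W_x\ge u>0$, there are two possibilities. Either one of the delays in $W_x$ exceeds $u/4$, or their running total first reaches $u/4$ at a value at most $u/2$ and afterwards gains at least $u/2$.

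The first possibility has probability at most $C\mu^\delta G(u/4)$. The running total reaches $u/4$ with probability at most $C\mu^\delta/u$. By Lemma 3.1(a), its conditional expected gain after that is at most $C\mu^{-d(x)}$. So (4.4) can also be replaced by

$$C\mu^\delta\big(G(u/4)+\mu^{-d(x)}u^{-2}\big).$$

Use this bound for $u>\mu^{-d(x)}$, and (4.4) for smaller $u$. Then (4.5) is at most $C\mu^\delta(1+\log(1/\mu))$, and the sum over $i$ tends to zero. ∎

## 5. Proof of Theorems 1 and 2

**5.1. Sufficiency.** We show that $P[X_t\in Z]\to1$ under the assumptions in the first two sentences of Lemma 4.4. This gives all the sufficiency statements.

Let $v=\ell_0<\dots<\ell_q$ be the values of $h$. Consider the following assertions.

$(\mathrm B_i)$ $P[h(X_t)>\ell_i]\to0$.

$(\mathrm A_i)$ $P[X_t\notin Z]\to0$ along every sequence $t\to\infty$ on which $t^{\alpha_0}\lambda_t^{\ell_i-v}$ is bounded away from zero.

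Assertion $(\mathrm B_q)$ is trivial, and $(\mathrm A_0)$ is our goal.

First, $(\mathrm B_i)$ implies $(\mathrm A_i)$. The expected time spent in $\{h>\ell_i\}$ up to $t$ is $o(t)$ by $(\mathrm B_i)$. If $x\notin Z$ and $h(x)\le\ell_i$, then $a_x(t)\ge t^{\alpha_0}\lambda_t^{\ell_i-v}$, so Lemma 4.3 applies to $x$. Lemma 4.4 now gives $(\mathrm A_i)$.

It remains to deduce $(\mathrm B_{i-1})$ from $(\mathrm B_i)$ and $(\mathrm A_i)$, for $i\ge1$. Write $\ell=\ell_i$ and $a(t)=t^{\alpha_0}\lambda_t^{\ell-v}$. Let $\Gamma(s,t)$ be the event that some excursion starting in $(s,t]$ meets $\{h\ge\ell\}$. By Lemma 3.1(c),

$$P[\Gamma(s,t)]\le C\,E\sum_k\Lambda_k^{\ell-v}I_{\{Y_k\in Z,\ s<U_{k+1}\le t\}}. \tag{5.1}$$

By (2.4), the times in $(2^j,2^{j+1}]$ contribute at most $Ca(2^j)$ to this bound. Let $\Omega(s,t)$ be the event that $X_s\notin Z$ and no visit to $Z$ begins in $(s,t]$. Then

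$$P[h(X_t)\ge\ell]\le P[\Omega(s,t)]+P[\Gamma(s,t)]\qquad(s\le t). \tag{5.2}$$

If $\sum_ja(2^j)<\infty$, let $t\to\infty$ and then $s\to\infty$ in (5.2). The first term vanishes by Lemma 4.2, and the second by (5.1).

Suppose instead that $\sum_ja(2^j)=+\infty$. Fix $\gamma>0$, take $L$ from Lemma 4.1, and put $\theta=\gamma/L$. For large $t$, define $n$ by $2^n\le t<2^{n+1}$, and let $m\le n$ be the largest integer with $\sum_{j=m}^na(2^j)\ge2\gamma$. Then $m\to\infty$ as $t\to\infty$, and $\sum_{j=m+1}^na(2^j)<2\gamma$. There are two cases.

*Case 1: $a(s)\ge\theta$ for some $s\in[2^m,t]$.* Let $s^*$ be the supremum of such $s$, and choose one with $s\ge s^*-1$. By $(\mathrm A_i)$,

$$P[\Omega(s,t)]\le P[X_s\notin Z]=o(1).$$

In (5.1), the times in $(s,s^*]$ contribute at most $C\lambda_s^{\ell-v}=o(1)$. Those in $(s^*,2^{m+1}\wedge t]$ contribute at most $C\theta$, because $a<\theta$ there. The remaining times contribute at most $C\gamma$.

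*Case 2: $a<\theta$ throughout $[2^m,t]$.* Take $s=2^m$. Then $P[\Gamma(s,t)]\le C(\theta+2\gamma)$. Also $\sum_{j=m+L}^na(2^j)\ge2\gamma-L\theta=\gamma$. Let $B=\{x\notin Z:h(x)\le\ell\}$. Since $a\le a_x$ for $x\in B$, condition (4.2) gives

$$\sum_{j=m+L}^n\min_{x\in B}b_x(2^j)\ge\frac{\gamma-o(1)}{\epsilon(2^m)}\longrightarrow\infty .$$

By Lemma 4.1, the probability that all visits beginning in $(s,t]$ are to $B$ is at most $\gamma+o(1)$. By $(\mathrm B_i)$, $P[h(X_s)>\ell]=o(1)$. If $X_s\in B$, the conditional probability of reaching $\{h>\ell\}$ before $Z$ is at most $C\lambda_s^\kappa$, by (3.5) for the next jump and Lemma 3.1(b) thereafter. Hence $P[\Omega(s,t)]\le\gamma+o(1)$.

In both cases the right side of (5.2) is at most $C\gamma+o(1)$, with $C$ independent of $\gamma$. This proves $(\mathrm B_{i-1})$ and completes the proof of sufficiency.

**5.2. Necessity of the integral conditions.** In either setting, suppose that $\int_1^\infty b_x(t)\,dt/t<\infty$ for some $x\notin Z$. Then $d(x)>0$. Put $\ell=h(x)$ and $A=\{y:h(x,y)<\ell\}$. The set $A$ contains $x$ and is disjoint from $Z$.

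Start the process at $(s,x)$ with $s\ge2$, and let $\sigma=\min\{k:Y_k\notin A\}$. Take $w_k=I_{\{k<\sigma\wedge n\}}$. Every jump out of $A$ lands at cost at least $\ell$. By A.2, WR, (3.3) and (2.4),

$$P[\sigma\le n]\le C\sum_{y\in A}M_\ell(y)\le C\big(M_\ell(x)+\lambda_s^\kappa\big)\le C\Big(\sum_{j\ge0}b_x(2^js)+\lambda_s^\kappa\Big).$$

The last sum is at most $C\int_{s/2}^\infty b_x(t)\,dt/t$. Thus $P[\sigma=\infty]\ge1/2$ for all large $s$.

By irreducibility, the original process has positive probability of beginning a visit to $x$ after any prescribed time. It therefore has positive probability of eventually staying in $A$, and $\liminf_tP[X_t\notin Z]>0$. This proves the necessity of (1.3) and (2.1), and completes the proof of Theorem 2(b).

**5.3. Necessity of (1.4) and (1.5).** Work in Setting I and assume (1.2), so that (1.3) holds by §5.2. Fix $x\ne z$, and write $a=a_x$ and $b=b_x$.

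By (1.2) and (4.3), $\nu_z(t)\ge ct^{\alpha(z)}$ for large $t$. In view of (2.4), we can fix $K\ge2$ such that

$$\nu_z(t)-\nu_z(t/K)\ge ct^{\alpha(z)}\quad\text{for large }t. \tag{5.3}$$

By (2.5), the expected time spent at $x$ during $[0,2t]$ is at least $c\nu_x(t)t^{1-\alpha(x)}$. So (1.2) also gives

$$\nu_x(t)=o(t^{\alpha(x)}). \tag{5.4}$$

**Lemma 5.1.** (a) *The ratio $b(K^j)/a(K^j)$ is unbounded.*

(b) *If $V(x)\ge V(z)$, then $a(t)=o(1+b(t))$. If $V(x)<V(z)$, the same is true along any sequence $t\to\infty$ on which $\lambda_{t/K}/\lambda_t$ is bounded.*

**Proof.** We apply Theorem 3 from $z$ to $x$, with $\ell=h(x,z)$.

For (a), take $w_k=I_{\{U_{k+1}\le K^n\}}$. Split time at the powers of $K$, and use (3.2), (5.3) and (5.4). This gives

$$\sum_{j=0}^na(K^j)\le C+C\sum_{j=0}^{n-1}\nu_x(K^{j+1})\lambda_{K^j}^{d(x,z)}=C+\sum_{j=0}^{n-1}o(b(K^j)).$$

Since $\sum_jb(K^j)=+\infty$, (a) follows.

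For (b), take $w_k=(\lambda_t/\Lambda_k)^{d(x,z)}I_{\{t/K<U_{k+1}\le t\}}$. This weight is at most one, and it can decrease only at the index $k$ with $U_k\le t<U_{k+1}$. Hence $\Delta(w)\le1$ and $\Delta_z(w)\le I_{\{X_t\ne z\}}$.

Under either hypothesis of (b), $\Lambda_k^{V(x)-V(z)}\ge c\lambda_t^{V(x)-V(z)}$ whenever $w_k>0$. So $M_\ell(z)\ge ca(t)$ by (5.3), while $M_\ell(x)=o(b(t))$ by (5.4). Inequality (3.1) now gives

$$a(t)\le o(b(t))+CP[X_t\ne z]+C\lambda_{t/K}^\kappa.\qquad∎$$

What remains is a comparison of exponents. Put $p=d(z,x)/\alpha(z)$ and $r=d(x,z)/\alpha(x)$, so that

$$a=(t\lambda_t^p)^{\alpha(z)},\qquad b=(t\lambda_t^r)^{\alpha(x)},\qquad f:=b/a=t^{\alpha(x)-\alpha(z)}\lambda_t^{V(z)-V(x)}.$$

*Suppose that $V(x)\ge V(z)$.* We show that $f\to\infty$, which is (1.5) and implies (1.4). If $\alpha(x)\ge\alpha(z)$, then $f$ is nondecreasing, and Lemma 5.1(a) suffices. Let $\alpha(x)<\alpha(z)$. Then Lemma 5.1(a) forces $V(x)>V(z)$, so $p>0$.

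We claim that $p\ge r$. If $p<r$, then $b\ge1$ implies $a\ge b$. By Lemma 5.1(b), therefore, $b<1$ and $a<1$ for large $t$. But then

$$t\lambda_t^r=t^{1-r/p}(t\lambda_t^p)^{r/p}\le t^{1-r/p},$$

contrary to (1.3). So $p\ge r$, and consequently $f\ge a^{\alpha(x)/\alpha(z)-1}$.

If $f$ were bounded along a sequence $t\to\infty$, Lemma 5.1(b) would give $a\to0$ along it. The last inequality would then give $f\to\infty$ along it, a contradiction.

*Suppose that $V(x)<V(z)$.* Lemma 5.1(a) forces $\alpha(x)>\alpha(z)$.

If $p>r$, then $a\le b^{\alpha(z)/\alpha(x)}$. For small $\eta>0$, the identity $t\lambda_t^r=t^{1-r/p}(t\lambda_t^p)^{r/p}$ shows that $b\to\infty$ along the times at which $a\ge t^{-\eta}$. Thus $a=o(b)$ along those times, which proves (1.4).

If $p\le r$, we show that $f\to\infty$. Suppose not. Since $f(t)\le Kf(s)$ for $s\le t\le Ks$, we have $\liminf_jf(K^j)<\infty$. By Lemma 5.1(a), there are then a number $F\ge1$ and infinitely many $t=K^j$ with

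$$f(t/K)<F\le f(t).$$

At these times $f(t)\le KF$. The inequality $f(t/K)<f(t)$ also shows that $\lambda_{t/K}/\lambda_t$ is bounded along them. Finally, $b\ge a\ge b^{\alpha(z)/\alpha(x)}$ there, so that $b\ge1$ and $a\ge1$. Hence $a\ge(1+b)/(1+KF)$, contrary to Lemma 5.1(b). Theorem 1 is proved. ∎

**5.4. Necessity of (2.2).** Suppose that (2.2) fails. There are $\gamma>0$ and positive integers $t_n$, with $t_{n+1}\ge2t_n$, such that $\lambda_{t_n}^\delta\log t_n\ge\gamma$. Put $t_0=-1$, and choose a state $x$ with $V(x)=\min V+\delta$. We use rare long delays aimed at the times $t_n$. A similar device appears in the counterexamples of Pemantle and Rosenthal [9] for sequences with negative drift.

A visit to $x$ that begins at $s\in(t_{n-1},t_n]$ is *held* with probability $1/(t_n+1-s)$, and its delay is then $t_n+1-s$. All other delays equal one. This kernel satisfies A.1 with $D=2$ and $a_0=1$, and all the $U_k$ are integers.

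Fix a large $n$, and write $t=t_n$ and $\pi=P[X_t=x]$. At most one visit beginning in $(t_{n-1},t]$ is held, and if one is, then $X_t=x$. Therefore

$$\pi\ge E\sum_k\frac{I_{\{Y_k=x,\ t_{n-1}<U_k\le t\}}}{t+1-U_k}. \tag{5.5}$$

Suppose that $\pi\le1/2$. Then, with probability at least $1/2$, no such visit is held and a visit of unit length begins at every integer in $(t_{n-1},t]$.

Let $u$ be a power of two in $[\sqrt t,t/4]$. Let $n_u$ be the expected number of visits to $x$ that begin in $J_u=(t-2u,t-u]$. Take $\ell=\max V$ and

$$w_k=(\lambda_t/\Lambda_k)^{\ell-V(x)}I_{\{U_k\in J_u,\ U_{k+1}\le t\}}.$$

Then $\Delta(w)\le1$. Whenever $w_k>0$, we have $\Lambda_k^{V(x)-V(y)}\ge\lambda_t^\delta$ for every state $y$. Apply (3.2) from $y$ to $x$, sum over $y$, and divide by $\lambda_t^{\ell-V(x)}$. The result is

$$\tfrac12u\lambda_t^\delta\le C\big(n_u+\lambda_t^{-(\ell-V(x))}\big).$$

Since $1/\lambda_t\le(\gamma^{-1}\log t)^{1/\delta}$ and $u\ge\sqrt t$, it follows that $n_u\ge cu\lambda_t^\delta$ for large $n$.

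The intervals $J_u$ are disjoint and lie in $(t_{n-1},t]$, and there are at least $c\log t$ of them. Each contributes at least $n_u/(2u)$ to (5.5). Thus $\pi\ge c\lambda_t^\delta\log t\ge c\gamma$.

We have shown that $P[X_{t_n}=x]\ge\min\{1/2,c\gamma\}$ for all large $n$. So $P[X_t\in\mathcal S^*]$ does not tend to one for this kernel, and Theorem 2 is proved. ∎

## References

[1] Catoni, O. (1992). Rough Large Deviation Estimates for Simulated Annealing: Application to Exponential Schedules. *Ann. Probab.* **20** 1109–1146.

[2] Connors, D. P. and Kumar, P. R. (1989). Simulated Annealing Type Markov Chains and Their Order Balance Equations. *SIAM J. Control Optim.* **27** 440–461.

[3] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[4] Glynn, P. W. and Heidelberger, P. (1990). Bias Properties of Budget Constrained Simulations. *Oper. Res.* **38** 801–814.

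[5] Gomes, C. P., Selman, B., Crato, N. and Kautz, H. (2000). Heavy-Tailed Phenomena in Satisfiability and Constraint Satisfaction Problems. *J. Automat. Reason.* **24** 67–100.

[6] Hajek, B. (1988). Cooling Schedules for Optimal Annealing. *Math. Oper. Res.* **13** 311–329.

[7] Holley, R. and Stroock, D. (1988). Simulated Annealing via Sobolev Inequalities. *Comm. Math. Phys.* **115** 553–569.

[8] Murray, L. M., Singh, S. S. and Lee, A. (2021). Anytime Monte Carlo. *Data-Centric Engineering* **2** e7.

[9] Pemantle, R. and Rosenthal, J. S. (1999). Moment Conditions for a Sequence with Negative Drift to Be Uniformly Bounded in $L^r$. *Stochastic Process. Appl.* **82** 143–155.

[10] Trouvé, A. (1996). Cycle Decompositions and Simulated Annealing. *SIAM J. Control Optim.* **34** 966–986.

[11] Tsitsiklis, J. N. (1989). Markov Chains with Rare Transitions and Simulated Annealing. *Math. Oper. Res.* **14** 70–90.
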